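# HOW MANY MODELS CAN BE AVERAGED WHEN THE WEIGHTS NEED NOT SUM TO ONE?

Claude

*Autonomous unpublished manuscript*

Ando and Li [*Ann. Statist.* **45** (2017) 2654–2679] average $M$ generalized linear models with weights in $[0,1]^M$ chosen by leave-one-out cross-validation. Their conditions for asymptotic optimality require $M=o(n^{1/4})$. We determine how far these conditions can be relaxed. Let $p$ bound the model dimensions, let $\kappa\in[1,M]$ bound the norm of the sum of the hat matrices, and let $\zeta_n$ be the smallest risk. For fixed candidates, under leverage and moment conditions, we prove optimality when $\kappa M\min(\kappa,p)=o(\zeta_n)$ and $Mp=o(n)$. This covers normal linear regression, and logistic regression with bounded pseudo true logits and stabilized fits. Normal linear examples show that neither condition can be weakened. Without the first, no weight selection rule is optimal in the worst case. Without the second, cross-validation can fail for orthogonal models, and with $\kappa=2$ it can be inconsistent. We also show that its excess loss can be of order $M^2$, in contrast with the order $M$ attainable on the simplex.

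*Key words and phrases.* Asymptotic optimality, cross-validation, lower bounds, model averaging, weight relaxation.

## 1. Introduction.

A rule for choosing model weights is called asymptotically optimal if its loss is asymptotically equivalent to the loss of the best weights in hindsight. Most results of this kind concern weights on the simplex [Hansen (2007), Wan, Zhang and Zou (2010), Hansen and Racine (2012), Zhang et al. (2016), Yu, Zhang and Liang (2024), Yu, Li and Zhang (2026)]. For least squares, the effect of the number $M$ of models is well understood. Zhang (2021) proved that the Mallows criterion is optimal if $M^2=o(\zeta_n)$, where $\zeta_n$ is the smallest risk. Under sub-Gaussian errors, Peng (2026) showed that its excess loss is $O_p(M)$, which is minimax for $M\le\sqrt n$. Peng also treats unrestricted weights, with a truncated criterion and a stable rank assumption.

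Ando and Li (2014, 2017) let each weight vary in $[0,1]$, so that models built from different predictors can be added together. Their Theorem 2 (2017) states that leave-one-out cross-validation is optimal if, among other conditions,

$$M^{4K+2}n^K/\zeta_n^{2K}\to0,\qquad p=O(M^{1+1/K}n^{1/2}).\tag{1.1}$$

These are their (A3) and (A5). Here $p$ is the largest model dimension and the errors have $4K$ moments. Since $\zeta_n=O(n)$, (1.1) forces $M=o(n^{1/4})$. How much of this restriction comes from the proof, and how much from the relaxation of the weights?

We show that the answer depends on the overlap $\kappa$ of the candidates, which is 1 for orthogonal models and never exceeds $M$. The exact conditions are

$$\kappa M\min(\kappa,p)=o(\zeta_n),\qquad Mp=o(n).\tag{1.2}$$

Under the assumptions of Section 2, they are sufficient for linear and stabilized logistic regression. For normal linear regression, each is also necessary for a guarantee over all problems with the given values of these quantities. For example, let $\zeta_n\asymp n$. If the candidates are arbitrary and $p\asymp M$, the limit is $M=o(n^{1/3})$. If the overlap is bounded, it is $M=o(n/p)$.

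The two conditions have different causes. First, overlapping models can accumulate noise when the weights have a large sum. Weights chosen in hindsight may cancel that noise while fixed weights cannot. As a result, Zhang's condition $M^2=o(\zeta_n)$ is insufficient on the hypercube, whatever rule is used. Second, the leave-one-out corrections of the individual models add up, and they distort the criterion once $Mp$ is of order $n$. Xu and Zhang (2024) found a different failure, for nested candidates that include the true model. In our examples, $\zeta_n$ diverges.

The sufficiency proof follows the scheme of Li (1987), which compares the criterion, the loss and the risk uniformly. To avoid extra factors of $M$ or $\log n$, we combine pointwise lower tail bounds with the convexity of the loss. The change of measure involved is of the kind used by Catoni (2004).

Section 2 gives the procedure and the assumptions. Section 3 proves sufficiency, and Section 4 contains the lower bounds. Section 5 concludes. The technical lemmas are proved in the Appendix.

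*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $n$ and may change between lines. Scalar functions act on vectors coordinatewise. For objects $A_1,\dots,A_M$ attached to the candidates, $A(w)=\sum_kw_kA_k$. "With high probability" means with probability tending to one.

## 2. The procedure and the assumptions.

### 2.1. *Weight selection.*

Let $y_1,\dots,y_n$ be independent with means $\mu_i=b'(\eta_i)$, and put $\varepsilon=y-\mu$. Candidate $k$ has a fixed design, whose column space $V_k\subset\mathbb R^n$ has dimension $1\le p_k\le p$ and orthogonal projection $H_k$. Its fitted natural parameter is

$$\hat\eta_k=\operatorname*{argmax}_{\theta\in V_k}\sum_i\{y_i\theta_i-a(\theta_i)\}.$$

The choice $a=b$ gives maximum likelihood. Let $\tilde\eta_{ki}$ be the $i$th coordinate of the maximizer when the $i$th term is dropped. The selected weight $\hat w$ is any maximizer over $Q_n=[0,1]^M$ of

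$$CV(w)=\sum_i\{y_i\tilde\eta_i(w)-b(\tilde\eta_i(w))\}.$$

The Kullback–Leibler loss is

$$L(w)=\sum_i\{b(\hat\eta_i(w))-b(\eta_i)-\mu_i(\hat\eta_i(w)-\eta_i)\}.$$

Put $R(w)=EL(w)$, $\zeta_n=\min_{Q_n}R$ and $\ell_n=\min_{Q_n}L$. Asymptotic optimality means that $L(\hat w)/\ell_n\to1$ in probability.

The *overlap* of the candidates is $\|\sum_kH_k\|$. Let $\kappa\le M$ be an integer upper bound for it, and define

$$D_n=\kappa M\min(\kappa,p).$$

The choice $\kappa=M$ is always allowed.

### 2.2. *Assumptions.*

We assume (C1) and one of (C2) and (C3).

(C1) For all $i$ and $k$, $(H_k)_{ii}\le Cp_k/n$ and $\sigma_i^2=\operatorname{Var}(y_i)\ge c$. Also $\|\mu\|^2\le Cn$.

(C2) (Linear regression.) $a(\theta)=b(\theta)=\theta^2/2$ and $E\varepsilon_i^4\le C$. Either the errors are normal or we take $\kappa=M$.

(C3) (Logistic regression.) $y_i\in\{0,1\}$ and $b(\theta)=\log(1+e^\theta)$. The pseudo true values $\eta_{k0}\in V_k$, defined by $H_k\{\mu-b'(\eta_{k0})\}=0$, satisfy

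$$\max_{i,k}|\eta_{k0,i}|\le T-1,\qquad \max_i\sum_k|\eta_{k0,i}|\le C\kappa$$

for a constant $T$. The function $a\in C^2$ equals $b$ on $[-T,T]$, and $a''=b''(T)$ elsewhere.

REMARK 1. The leverage bound corresponds to (A2) of Ando and Li (2017). The lower bound on the variances is an addition. In the logistic case, their (4.3) implies $\sum_k|\eta_{k0,i}|\le C$, and hence both bounds in (C3). Also, (1.1) implies $M^3+Mp=o(\zeta_n)$, and hence (1.2).

REMARK 2. Some stabilization of the logistic fits is needed to define $\zeta_n$, because the ordinary estimator fails to exist with positive probability. We use $a$ only to fit the candidates. The loss and the criterion use the logistic $b$. Theorem 1(c) gives a range in which the stabilization has no effect.

## 3. Sufficient conditions for asymptotic optimality.

THEOREM 1. *Assume* (C1), *either* (C2) *or* (C3), *and* $Mp=o(n)$.

(a) *If $D_n=o(\zeta_n)$, then $L(\hat w)/\ell_n\to1$ and $\ell_n/\zeta_n\to1$ in probability.*

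(b) *Under* (C2), *with $\nu=M\min(\kappa,p)$ and no condition on $\zeta_n$,*

$$L(\hat w)\le\{1+o_p(1)\}\ell_n+O_p(\sqrt{\nu\ell_n}+\nu).$$

(c) *Under* (C3), *if $p=o(n^{2/3})$, then with high probability all $\hat\eta_k$ and $\tilde\eta_k$ coincide with the ordinary maximum likelihood fits.*

The proof needs three lemmas. Define

$$t(w)=\sum_kw_kp_k,\qquad \tau(w)=t(w)^2/n,\qquad F(w)=\|H(w)\|_F,$$

$$d(w)=\hat\eta(w)-\tilde\eta(w),\qquad Z(w)=\varepsilon^\top\{\tilde\eta(w)-\eta\}.$$

Since $H(w)$ has trace $t(w)$ and rank at most $Mp$,

$$\tau(w)\le(Mp/n)F(w)^2.\tag{3.1}$$

Since $0<b''\le1$, we have $\|b'(\hat\eta(w))-\mu\|^2\le2L(w)$. The same bound holds at any vector of natural parameters, so the square root of the loss is a Lipschitz function of that vector.

LEMMA 1. *Under the assumptions of Theorem 1, the following hold uniformly in $w\in Q_n$.*

(i) $\|d(w)\|^2\le C\tau(w)(1+\|y\|^2/n)$ *and* $\tau(w)=o(R(w))$.

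(ii) $F(w)^2+EZ(w)^2\le C\rho R(w)$, *where $\rho=1$ under* (C2) *and $\rho=\kappa$ under* (C3).

(iii) $E\|\hat\eta_k-E\hat\eta_k\|^2\le Cp_k$.

(iv) *For normal or binary responses, there is a constant $C_0$ such that*

$$\log Ee^{-\lambda\{L(w)-R(w)\}}\le C_0\lambda^2\kappa^2R(w)\qquad\text{for all }\lambda>0.$$

LEMMA 2. *If $X(w)$ is a square integrable random affine function of $w\in\mathbb R^M$, then $X(w)^2\le W\,EX(w)^2$ for all $w$, where $W$ does not depend on $w$ and $EW\le M+1$.*

This standard fact follows from the Cauchy–Schwarz inequality. Take $W$ to be the sum of the squares of an $L^2$-orthonormal basis for the span of the coefficients.

LEMMA 3. *Under the assumptions of Theorem 1,*

$$\sqrt{\ell_n}=\sqrt{\zeta_n}+O_p(\sqrt{D_n}),\qquad \sup_{w\in Q_n}\frac{R(w)}{L(w)+D_n}=O_p(1).$$

Lemmas 1 and 3, and part (c) of the theorem, are proved in the Appendix.

PROOF OF THEOREM 1(a) AND (b). Let $\tilde L(w)$ be the loss of $\tilde\eta(w)$. Up to a term free of $w$, $-CV(w)=\tilde L(w)-Z(w)$. Lemmas 1 and 2 give, uniformly in $w$,

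$$\big|\tilde L(w)^{1/2}-L(w)^{1/2}\big|=O_p(\sqrt{\tau(w)}),\qquad Z(w)=O_p(\sqrt{\rho MR(w)}).\tag{3.2}$$

Suppose $D_n=o(\zeta_n)$. By Lemma 3, $\ell_n/\zeta_n\to1$ and $\sup R/L=O_p(1)$. Also $\tau=o(R)$ and $\rho M\le D_n=o(\zeta_n)$. Thus $\tilde L-Z=\{1+o_p(1)\}L$ uniformly, which proves (a).

For (b), let $w^*$ minimize $L$ and put $\Lambda=L(\hat w)$. It suffices to show that

$$\tau(\hat w)+\tau(w^*)=o_p(\Lambda+\nu),\qquad Z(\hat w)-Z(w^*)=O_p(\sqrt{\nu\Lambda}+\nu).\tag{3.3}$$

Indeed, $\tilde L(\hat w)-Z(\hat w)\le\tilde L(w^*)-Z(w^*)$ then yields $\Lambda-\ell_n\le o_p(\Lambda)+O_p(\sqrt{\nu\Lambda}+\nu)$, and (b) follows.

Let $\Pi$ be the projection on $\sum_kV_k$, so that $\|\Pi\varepsilon\|^2=O_p(Mp)$. If $p<\kappa$, then $t(w)\le Mp=\nu$, so $\tau(w)=o(\nu)$. Moreover,

$$|Z(\hat w)-Z(w^*)|\le\|\Pi\varepsilon\|\,\|\hat\eta(\hat w)-\hat\eta(w^*)\|+2\|\varepsilon\|\sup_w\|d(w)\|,$$

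which gives (3.3).

If $p\ge\kappa$, then $MD_n=\nu^2$. By Lemma 3, $\sqrt{MR(w)}=O_p(\sqrt{M\Lambda}+\nu)$ at $w=\hat w$ and $w=w^*$. With (3.2), this bounds $Z$. To bound $\tau$, put $\Sigma=\operatorname{diag}(\sigma_i^2)$ and apply Lemma 2 to

$$\varepsilon^\top\Pi\{H(w)y-\mu\}-\operatorname{tr}\{H(w)\Sigma\},$$

whose second moment is at most $CR(w)$. At both weights we obtain $t(w)=O_p(\sqrt{Mp\Lambda}+\nu)$. Since $\nu\le Mp$, it follows that $\tau(w)=(Mp/n)\,O_p(\Lambda+\nu)$. □

## 4. Lower bounds.

In this section the model is linear with $\varepsilon\sim N(0,I_n)$. Thus $2L(w)=\|H(w)y-\mu\|^2$, and $\hat w$ minimizes $S(w)=\|y-\tilde\eta(w)\|^2$.

A *regime* consists of sequences of positive integers $M,p,\kappa$ with $\kappa\le M$, and a sequence $z_n\le n$ with $z_n\to\infty$. A sequence of problems belongs to the regime if it satisfies (C1), has at most $M$ candidates, has dimensions at most $p$ and overlap at most $\kappa$, and has $\zeta_n\ge cz_n$ for some $c>0$. All our examples have $\|\mu\|^2\asymp n$, as Ando and Li's (A4) requires.

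Unless stated otherwise, orthonormal vectors are taken from the discrete cosine basis, whose squared entries are at most $2/n$. A subspace of the span of $j$ such vectors has leverages at most $2j/n$. This will verify (C1).

### 4.1. *A limit for every weight selection rule.*

We first construct candidates for which every fixed weight has large risk, although the best weight in hindsight has zero loss. We use the following theorem of Kashin (1977). For every $q$, there are two orthonormal bases of $\mathbb R^q$, with union $f_1,\dots,f_{2q}$, such that $\sum_j|f_j^\top v|\ge c\sqrt q\|v\|$ for all $v$, where $c$ is absolute. By duality, every $v$ has a representation

$$v=\sum_jv_jf_j,\qquad\max_j|v_j|\le C\|v\|/\sqrt q.\tag{4.1}$$

LEMMA 4. *Let $m=4qr$ for positive integers $q,r$. Let $u$ be a unit vector orthogonal to a $q$-dimensional space $\mathcal E$. There are $m$ candidates of dimension $q$ in $\mathcal E\oplus\operatorname{span}(u)$ with the following property. If $\mu=\alpha u$ and $x=\alpha^2/(mq)\ge K_0m$, where $K_0\geq1$ is an absolute constant, then*

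$$\min_wR(w)\ge m^2q/64,\qquad P\{\min_wL(w)=0\}\ge1-e^{-cx}.$$

PROOF. Take Kashin's vectors in $\mathcal E$, and put $s^2=2/m$ and $\bar s=(1-s^2)^{1/2}$. The candidate of type $(j,\pm)$ is obtained from $\mathcal E$ by replacing the direction $f_j$ with $\bar sf_j\pm su$. Its projection is

$$P_{\mathcal E}-s^2f_jf_j^\top+s^2uu^\top\pm s\bar s(f_ju^\top+uf_j^\top).\tag{4.2}$$

Use each of the $4q$ types $r$ times, and let $A=\sum_kw_k$. Then $u^\top H(w)u=s^2A$, $\operatorname{tr}H(w)=Aq$ and $\operatorname{rank}H(w)\le q+1$. Hence

$$2R(w)\ge\alpha^2(1-2A/m)^2+A^2q^2/(q+1).$$

The first term is at least $\alpha^2/4$ if $A\le m/4$, and otherwise the second is at least $m^2q/32$. This proves the risk bound.

Put $y_0=u^\top y$, $e=P_{\mathcal E}y$ and $g=1-s^2/q$. Give type $(j,\pm)$ total weight $A/(4q)\pm\delta_j$, and let $v=2s\bar s\sum_j\delta_jf_j$. Since $\sum_jf_jf_j^\top=2P_{\mathcal E}$,

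$$H(w)y=(Age+y_0v)+(s^2Ay_0+v^\top e)u.$$

This equals $\alpha u$ if

$$v=-\frac{Ag}{y_0}e,\qquad A=\frac{\alpha y_0}{s^2y_0^2-g\|e\|^2}.$$

Consider the event $(y_0-\alpha)^2+\|e\|^2\le c_2x$, for a small absolute constant $c_2$. On this event, $A\in[m/4,3m/4]$ and $\|v\|\le(c_2m/q)^{1/2}$. By (4.1), we can choose $|\delta_j|\le C\sqrt{c_2}\,m/q\le r/4$. Every total weight then lies in $[0,r]$ and can be spread over the $r$ copies.

The event fails with probability at most $2^{(q+1)/2}e^{-c_2x/4}$, by the moment generating function of $\chi^2_{q+1}$. This is at most $e^{-c_2x/8}$ if $K_0$ is large. □

THEOREM 2. *Consider a regime with $D_n\ge cz_n$. There are candidate sets with the following property. For every rule $\check w=\check w(y)\in Q_n$, there are mean vectors for which the problems belong to the regime, $\ell_n\to\infty$ in probability, and*

$$P\{L(\check w)\ge\tfrac43\ell_n\}\to1.$$

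PROOF. Fix a small $c_1>0$. Decrease $M$ one unit at a time, replacing $\kappa$ by $\min(\kappa,M)$, until $D_n\le c_1z_n$. Each step changes $D_n$ by a factor of at most 8. We may therefore assume $D_n\asymp z_n$ and $D_n\le c_1n$. In particular, $M\to\infty$.

Take $G_0=\lfloor M/2\rfloor$ orthogonal one-dimensional candidates. Draw the corresponding coordinates $\beta_j$ of $\mu$ independently from $N(\sqrt{n/G_0},3)$.

If $\kappa\ge8$, also take $G$ copies of the construction in Lemma 4, with

$$q=\min(p,\lfloor\kappa/8\rfloor),\qquad m=4q\lfloor\kappa/(8q)\rfloor,\qquad G=\lfloor M/(2m)\rfloor,\qquad\alpha^2=n/G.$$

Place the copies in spaces orthogonal to each other and to the first $G_0$ candidates. Then $\kappa/4\le m\le\kappa/2$ and $cD_n\le Gm^2q\le D_n$, so $x\ge m/c_1$. There are at most $M$ candidates, and their overlap is at most $\kappa$.

The loss and the risk split over the orthogonal blocks. The $j$th one-dimensional block has smallest risk $\beta_j^2/\{2(1+\beta_j^2)\}$. Together with Lemma 4, this shows that $\zeta_n\ge cD_n$ with high probability under the prior. Likewise $\|\mu\|^2\asymp n$.

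If $e_j$ is the noise in the $j$th one-dimensional block, its smallest loss is $\frac12\min(e_j^2,\beta_j^2)1\{e_j\beta_j<0\}$. The sum of these losses lies between $cG_0$ and $\{1/4+o_p(1)\}G_0$ with high probability.

The smallest loss in a copy of Lemma 4 is at most $\alpha^2/2\le x^3$, and it vanishes with probability at least $1-e^{-cx}$. Its second moment is thus at most $10^{-4}$ if $c_1$ is small. The copies are independent and $G\le G_0$, so Chebyshev's inequality gives

$$cG_0\le\ell_n\le\{0.26+o_p(1)\}G_0.$$

Given $y$, the vector $(\beta_j)$ is normal with covariance $\frac34I$. The squared error of any estimator of it is therefore stochastically at least $\frac34\chi^2_{G_0}$. Hence $L(\check w)\ge\{3/8-o_p(1)\}G_0$.

All these events hold with high probability under the joint law of $(\mu,y)$. By Fubini's theorem, they do so along some deterministic sequence of means. □

REMARK 3. The one-dimensional blocks give the usual cost of order $M$ for estimating weights; compare Tsybakov (2003) and Peng (2026). The new ingredient is Lemma 4. It makes $\zeta_n/\ell_n$ as large as $\kappa\min(\kappa,p)$ in order, so that a large $\zeta_n$ no longer hides this cost.

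### 4.2. *A limit for cross-validation.*

THEOREM 3. (a) *Suppose $M=o(n)$ and $Mp\ge cn$. There are problems satisfying* (C1), *with at most $M$ mutually orthogonal candidates of dimension at most $p$ and with $\zeta_n\asymp n$, such that $P\{L(\hat w)\ge(1+c')\ell_n\}\to1$ for some $c'>0$.*

(b) *Let $M$ and $p$ be powers of two, with $M\to\infty$, $M=o(p)$ and $n=Mp$. There are problems satisfying* (C1), *with $M$ candidates of dimension at most $p+1$ and overlap 2, such that in probability*

$$\min_k\hat w_k\to1,\qquad L(\hat w)/n\to1,\qquad\ell_n\sim\zeta_n\sim p/4.$$

In (b), all leverages tend to zero and the first condition of (1.2) holds. Yet the selected estimator has asymptotically twice the loss of $y$ itself, and $4M$ times the best loss.

PROOF OF (a). By decreasing $p$ and $M$, we may assume that $p$ is even, $p\to\infty$ and $c\le\gamma=Mp/n\le1/4$. Let the candidates be spanned by disjoint sets of $p/2$ Fourier sine–cosine pairs. Every leverage then equals $h=p/n$. Choose $\mu\in\sum_kV_k$ with $\|H_k\mu\|^2=2p$ for all $k$.

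Put $x_k=w_k/(1-h)$, and let $\bar x$ be their average. The leave-one-out formula $\tilde\eta_k=(H_k-hI)y/(1-h)$ gives $\tilde\eta(w)=\sum_kx_kH_ky-\gamma\bar xy$. Since $\sum_k|\|H_ky\|^2-3p|=o_p(n)$, we have uniformly

$$\frac{S(w)}n=\frac{3\gamma}M\sum_k(x_k-\bar x)^2+3\gamma\{1-(1-\gamma)\bar x\}^2+(1-\gamma)(1+\gamma\bar x)^2+o_p(1).$$

The quadratic in $\bar x$ has curvature bounded away from zero, and its minimizer $2/(3-2\gamma)$ is feasible. Therefore

$$\frac1M\sum_k\hat w_k-\frac23=\frac{2\gamma(2-3/M)}{3(3-2\gamma)}+o_p(1).$$

The leading term is at least $\gamma/9$ in absolute value for every integer $M$. On the other hand, uniformly in $w$,

$$\frac{2L(w)}{\gamma n}=\frac23+\frac3M\sum_k\Big(w_k-\frac23\Big)^2+o_p(1),$$

and the same formula holds for $R$ without the error term. Thus $\zeta_n=\gamma n/3$ and $L(\hat w)/\ell_n\ge1+\gamma^2/18-o_p(1)$. □

PROOF OF (b). Split the normalized columns of the Sylvester–Hadamard matrix of order $n$ into $M$ groups of size $p$, with spans $W_1,\dots,W_M$. Let the constant column $u$ lie in $W_2$. Take $\mu=\sqrt n\,u$, $V_1=W_1\oplus\operatorname{span}(u)$, and $V_k=W_k$ for $k\ge2$. Candidate $k$ has constant leverage $h_k=p_k/n$.

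Put $x_k=w_k/(1-h_k)$, $\bar x=\sum_kh_kx_k$ and $v_k=x_k-\bar x$, so that $\sum_kv_k=-x_1/p$. Let $\chi_k$ be the squared norm of the projection of $y$ on $W_k\cap u^\perp$. Then

$$S(w)=\sum_k\chi_k(1-v_k)^2+(u^\top y)^2(1-\bar x-v_1-v_2)^2.$$

At the feasible point $x_1=\dots=x_M=1$, this equals $\sum_k\chi_k+O_p(1)$.

We have $\sum_k(\chi_k-p)^2=O_p(Mp)$, so $\min_k\chi_k\ge p/2$ with high probability. On that event,

$$\sum_k\chi_k\{(1-v_k)^2-1\}=\sum_k\chi_kv_k^2-2\sum_k(\chi_k-p)v_k+2x_1\ge\frac p4\sum_kv_k^2-O_p(M).$$

At $\hat w$, therefore, $\sum_kv_k^2=O_p(M/p)$ and $(1-\bar x-v_1-v_2)^2=O_p(M/n)$. Hence $\min_k\hat w_k\to1$.

The fit now has coordinate $\{2+o_p(1)\}\sqrt n$ along $u$ and retains almost all the noise in $u^\perp$. Thus $L(\hat w)\sim n$. Finally,

$$2L(w)=\{(w_1+w_2)u^\top y-\sqrt n\}^2+\sum_k\chi_kw_k^2.$$

The minimum of this expression is asymptotic to $p/2$, as is that of its expectation. □

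COROLLARY. *Cross-validation is asymptotically optimal for every sequence of normal linear problems in a regime if and only if $D_n=o(z_n)$ and $Mp=o(n)$.*

PROOF. Sufficiency is Theorem 1(a). If the first condition fails, apply Theorem 2 along a subsequence. If only the second fails, then $M=o(n)$, and Theorem 3(a) applies along a subsequence. □

REMARK 4. Although (1.1) is wasteful when $p$ is small, it is exact at one corner, for every $K$. In Theorem 3(a), take $M=\lfloor\delta n^{K/(4K+2)}\rfloor$ and $p=2\lfloor n/(8M)\rfloor$. All conditions of Ando and Li's Theorem 2 hold except (A3), and the ratio in (A3) tends to $12^{2K}\delta^{4K+2}$. So if their other conditions are retained, the limit zero in (A3) cannot be replaced by any positive constant.

### 4.3. *The size of the excess loss.*

In Theorem 2, failure occurs because $\ell_n$ is much smaller than $\zeta_n$. The next example has $\ell_n\asymp\zeta_n$. It shows that the remainder $\nu$ in Theorem 1(b) has the right order when $\kappa=M$. For $p\ge M$, this order is $M^2$.

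THEOREM 4. *Suppose $M\to\infty$ and $M^2\min(M,p)=o(n)$. There are problems satisfying* (C1), *with at most $M$ candidates of dimension at most $p$, such that with high probability*

$$\ell_n\asymp\zeta_n\asymp M\min(M,p),\qquad L(\hat w)\ge\tfrac65\ell_n.$$

PROOF. Use Lemma 4 with $q=\min(p,\lfloor(M-1)/4\rfloor)$, $r=\lfloor(M-1)/(4q)\rfloor$ and $\alpha^2=n$. Then $m\asymp M$. Put $\omega=mq/200$, and take two further orthonormal vectors $u_1,u_2$. Add a candidate, numbered 0, spanned by $u\cos\phi+u_1\sin\phi$, where $n\sin^2\phi=\omega$. Let $\mu=\sqrt n\,u+\sqrt\omega\,u_2$.

No candidate can fit $u_2$. Hence $\ell_n=\omega/2$ with high probability, by Lemma 4. Using candidate 0 alone shows that $\omega/2\le\zeta_n\le\omega+1/2$.

Let $W=\mathcal E\oplus\operatorname{span}(u,u_1,u_2)$ and $\varepsilon_\perp=(I-P_W)\varepsilon$. Write $d_k=S_k(I-H_k)y$, where $S_k$ is diagonal with entries $(H_k)_{ii}/\{1-(H_k)_{ii}\}$. The inequality $\|v\|^2\ge2\varepsilon_\perp^\top v-\|\varepsilon_\perp\|^2$ gives

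$$S(w)\ge\|\varepsilon_\perp\|^2+2\sum_kw_kT_k,\qquad T_k=\varepsilon_\perp^\top S_k\varepsilon_\perp+\varepsilon_\perp^\top S_k(I-H_k)P_Wy.$$

Here $\varepsilon_\perp$ is independent of $P_Wy$, and $\|S_k\|\le Cp_k/n$. Thus $ET_k\ge\{1-o(1)\}p_k$ and $\operatorname{Var}(T_k)\le Cp_k^2/n$. Since $M=o(n)$, with high probability $T_k\ge p_k/2$ for all $k$.

Candidate 0 alone has

$$S\le(1+C/n)\|(I-H_0)y\|^2\le\|\varepsilon_\perp\|^2+4\omega+O_p(q).$$

It follows that $\sum_{k\ge1}\hat w_k\le m/50+O_p(1)$. By (4.2), these candidates contribute at most $\{1/25+o_p(1)\}\sqrt n$ to the fit along $u$.

Candidate 0 contributes $\hat w_0\{1+o_p(1)\}\sqrt n$ along $u$ and $\hat w_0\{1+o_p(1)\}\sqrt\omega$ along $u_1$. With high probability, $\hat w_0\le1/2$ therefore implies $2L(\hat w)\ge\omega+0.16n$, and $\hat w_0>1/2$ implies $2L(\hat w)\ge\omega+\omega/5$. □

## 5. Conclusion.

For arbitrary candidates in normal linear regression, the exact ceiling for weight-relaxed cross-validation is

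$$M=o\Big(\min\big[\max\{\zeta_n^{1/3},(\zeta_n/p)^{1/2}\},\ n/p\big]\Big).$$

For bounded overlap it rises to $M=o(\min\{\zeta_n,n/p\})$. The ceilings involving $\zeta_n$ bind every weight selection rule. The ceiling $n/p$ comes from the accumulation of leave-one-out corrections. It is of practical relevance, since Ando and Li's simulations use $Mp=50$ with $n=100$ or $200$.

The same conditions suffice for logistic regression under (C3), but our lower bounds are proved only for normal responses. Poisson regression and candidates constructed from the responses are not covered.

## APPENDIX

We use three results from Boucheron, Lugosi and Massart (2013). Write $\operatorname{Ent}X=E(X\log X)-EX\log EX$. For independent binary variables, let $y^j$ be $y$ with coordinate $j$ flipped, and put $|\nabla f|^2=\sum_j\{f(y)-f(y^j)\}^2$.

- (Theorem 3.1.) For binary variables, $\operatorname{Var}f\le\sum_jE\{f(y)-f(y^j)\}_+^2$.
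- (Theorems 5.4 and 6.6.) $\operatorname{Ent}e^f\le CE(e^f|\nabla f|^2)$, for binary variables and, with the usual gradient, for independent normal variables with bounded variances.
- (Theorem 6.7.) For binary variables, $|\nabla f|^2\le v$ implies $P(|f-Ef|>s)\le2e^{-s^2/(2v)}$.

PROOF OF LEMMA 1. We first reduce (iv) to the bound

$$|\nabla L(w)|^2\le C\kappa^2\{L(w)+R(w)\}.\tag{A.1}$$

Since $E(Le^{-\lambda L})\le R\,Ee^{-\lambda L}$, (A.1) gives $\operatorname{Ent}e^{-\lambda L}\le C_0\lambda^2\kappa^2R\,Ee^{-\lambda L}$. Thus the derivative of $\lambda^{-1}\log Ee^{-\lambda L}$ is at most $C_0\kappa^2R$. Integration from zero proves (iv). This is Herbst's argument.

*The linear case.* We have

$$2R(w)\ge\|H(w)\mu-\mu\|^2+cF(w)^2.$$

With $S_k$ as in Section 4.3, $d_k=S_k(I-H_k)y$ and $\|S_k\|\le Cp_k/n$. Together with (3.1), this proves (i).

Next, $\tilde\eta(w)=\tilde H(w)y$, where $\tilde H(w)$ has zero diagonal and $\|\tilde H(w)-H(w)\|\le Ct(w)/n$. Hence

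$$EZ(w)^2\le C\|\tilde H(w)\mu-\mu\|^2+C\|\tilde H(w)\|_F^2\le C\{R(w)+\tau(w)\},$$

which proves (ii). Part (iii) is immediate, and (A.1) follows from $\|H(w)\|\le\kappa$.

*The logistic case.* In Steps 1 and 2 we fix a candidate, drop the index $k$, and put $h=p_k/n=o(1)$.

*Step 1: Perturbation of a fit.* Let $U$ be an orthonormal basis matrix of $V$. Call a diagonal matrix $B$ admissible if its entries lie in $[b''(T),1]$, except possibly for one zero entry. For such $B$, put $J(B)=U(U^\top BU)^{-1}U^\top$. By (C1),

$$cH\preceq J(B)\preceq CH,\qquad|J(B)_{ij}|\le Ch,\qquad\|J(B)e_i\|^2\le Ch,$$

where $e_i$ denotes a coordinate vector. Also

$$J(B_1)-J(B_2)=J(B_2)(B_2-B_1)J(B_1).\tag{A.2}$$

Let $\Delta=I$ for the full fit, and $\Delta=I-e_ie_i^\top$ for the fit without observation $i$. For any $y\in\mathbb R^n$, the fit $\theta(y)\in V$ solves $U^\top\Delta\{y-a'(\theta)\}=0$. Subtracting two such equations gives

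$$\theta(y)-\theta(y^*)=J(B)\Delta(y-y^*),\tag{A.3}$$

where $B$ is $\Delta$ times the diagonal matrix of averages of $a''$ between the two fits. Taking $y^*$ to be an independent copy of $y$ proves (iii). Taking $y^*$ constant at $a'(0)$ shows that the full fit has $\|\theta\|\le C\sqrt n$. Its residual $r=y-a'(\theta)$ therefore has $\|r\|\le C\sqrt n$.

The same subtraction shows that the fit $\theta^{(i)}$ without observation $i$ satisfies $\theta-\theta^{(i)}=J(B)e_ir_i$ for an admissible $B$. Hence

$$\|\theta-\theta^{(i)}\|_\infty\le Ch|r_i|.\tag{A.4}$$

This proves the first half of (i).

*Step 2: Discrete derivatives.* For a full or deleted fit, let $N$ be the matrix with $j$th column $\theta|_{y_j=1}-\theta|_{y_j=0}$. Put $B=\Delta\operatorname{diag}a''(\theta)$. By (A.2), (A.3) and the Lipschitz continuity of $a''$,

$$N-J(B)\Delta=J(B)\Gamma,\qquad|\Gamma_{lj}|\le CN_{lj}^2.$$

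The columns of $N$ have squared norm at most $Ch$. Let $\varrho$ be its largest row norm. The absolute column sums of $\Gamma$ are at most $Ch$ and its absolute row sums are at most $C\varrho^2$. So $\|\Gamma\|\le C\varrho\sqrt h$. Taking row norms in the last display gives $\varrho\le C\sqrt h+Ch\varrho$. Therefore

$$\varrho\le C\sqrt h,\qquad\|N-J(B)\Delta\|\le Ch.\tag{A.5}$$

From now on, $N$ and $J=J(B)$ refer to the full fit, and $\tilde N$ is the discrete derivative of $\tilde\eta$. Let $B^{(i)}$ be the matrix $B$ of the $i$th deleted fit. By (A.5), row $i$ of $\tilde N$ is within $Ch$ of row $i$ of $J(B^{(i)})$. By (A.2) and (A.4),

$$\|\{J(B^{(i)})-J\}e_i\|\le C\|(B-B^{(i)})Je_i\|\le Ch(1+|r_i|).$$

Thus $\|\tilde N-J\|_F\le Ch\sqrt n$.

Now restore the index $k$, sum with weights $w_k$, and suppress $w$. We obtain

$$cH\preceq J\preceq CH,\qquad\|N-J\|\le Ct/n,\qquad\|N-J\|_F^2+\|\tilde N-J\|_F^2\le C\tau.$$

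Also $\|Je_i\|^2\le\|J\|J_{ii}\le C\kappa$. With (3.1), this gives

$$\|N\|\le C\kappa,\qquad\|Ne_i\|^2+\|N^\top e_i\|^2\le C\kappa,\qquad\|N\|_F+\|\tilde N\|_F\le CF.\tag{A.6}$$

Put $\xi=\hat\eta-E\hat\eta$. Since $E(\varepsilon_j\xi)=\sigma_j^2E(Ne_j)$, Bessel's inequality yields

$$E\|\xi\|^2\ge c\|EN\|_F^2\ge cF^2.\tag{A.7}$$

*Step 3: Proof that $\tau=o(R)$.* Let $\psi(x)=\min(x^2,|x|)$, which satisfies $\psi(x+x')\le2\psi(x)+2\psi(x')$. By (C1), the $\eta_i$ are bounded, so

$$L\asymp\sum_i\psi(\hat\eta_i-\eta_i).\tag{A.8}$$

Let $y^*$ be an independent copy of $y$. Put $g=y-y^*$ and $X=\hat\eta(y)-\hat\eta(y^*)$. Then $X$ lies in $\mathcal V=\sum_kV_k$. We have $Eg^\top X\ge ct$ by (A.3), and $E\sum_i\psi(X_i)\le CR$ by (A.8).

For a set $I$ of coordinates, let $P_I$ project on the space obtained from $\mathcal V$ by setting those coordinates to zero. Take $I=\{i:|X_i|>1\}$. For $0<\lambda\le1/2$,

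$$\lambda g^\top X-\sum_i\psi(X_i)\le\lambda^2\|P_Ig\|^2/4-|I|/2.$$

The $g_i$ are independent, symmetric and bounded by 1. For a fixed $I$ and an independent standard normal vector $G$,

$$Ee^{\|P_Ig\|^2/4}=Ee^{G^\top P_Ig/\sqrt2}\le Ee^{\|P_IG\|^2/4}\le2^{Mp/2}.$$

Bounding the maximum over $I$ by the logarithm of a sum of exponentials gives

$$c\lambda t-CR\le\lambda^2\{Mp+ne^{-1/(2\lambda^2)}\}.$$

For fixed $A>0$, choose $\lambda=At/n$, which tends to zero uniformly. Then $CR\ge\{cA-o(1)\}\tau$. Since $A$ is arbitrary, (i) is proved.

*Step 4: Risk and squared error.* For a single candidate, (A.5) gives $\operatorname{Var}\theta_i\le Ch$. Hence $Ea'(\theta)=a'(E\theta)+e$ with $\|e\|_\infty\le Ch$. Taking expectations in the score equation shows that $E\theta=\theta(\mu-e)$, whereas $\eta_{k0}=\theta(\mu)$. By (A.3),

$$\|E\hat\eta_k-\eta_{k0}\|\le Ch\sqrt n,\qquad\|E\hat\eta_k-\eta_{k0}\|_\infty\le Ch^{3/2}\sqrt n.\tag{A.9}$$

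Put $X=\sum_kw_k\eta_{k0}-\eta+\xi$. By (A.9), $\|\hat\eta-\eta-X\|^2\le C\tau$. By (C3), $|EX_i|\le C\kappa$.

By (A.6), $|\nabla\xi_i|^2\le C\kappa$. The variance inequality, applied to $\xi_i$ and to $\xi_i^2$, gives $E\xi_i^2\le C\kappa$ and $\operatorname{Var}(\xi_i^2)\le C\kappa E\xi_i^2$. Consequently, $EX_i^4\le C\kappa^2EX_i^2$.

Now use $x^2\le A\psi(x)+x^4/A^2$, valid for $A\ge1$, with $A$ a large multiple of $\kappa$. It yields $EX_i^2\le C\kappa E\psi(X_i)$. With (A.7), (A.8) and Step 3,

$$cF^2\le E\|\hat\eta-\eta\|^2\le C\kappa R.\tag{A.10}$$

*Step 5: Proof of* (ii) *and* (iv). The variable $f_i=\tilde\eta_i-\eta_i$ does not depend on $y_i$. For $i\ne j$, conditioning on the other observations gives

$$E(\varepsilon_i\varepsilon_jf_if_j)=\sigma_i^2\sigma_j^2E(\tilde N_{ij}\tilde N_{ji}).$$

Thus $EZ^2\le E\|f\|^2+E\|\tilde N\|_F^2\le C\kappa R$, by (i), (A.6) and (A.10). This proves (ii).

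Finally, put $v=b'(\hat\eta)-\mu$. Flipping $y_j$ changes $L$ by at most $|v^\top Ne_j|+\|Ne_j\|^2$. Hence

$$|\nabla L|^2\le2\|N\|^2\|v\|^2+2\max_j\|Ne_j\|^2\|N\|_F^2\le C\kappa^2L+C\kappa F^2.$$

With (A.10), this is (A.1). □

PROOF OF THEOREM 1(c). The second bound in (A.9) is $O(p^{3/2}/n)=o(1)$. By (A.5), $P(|\hat\eta_{ki}-E\hat\eta_{ki}|>1/4)\le2e^{-cn/p}$. A union bound shows that $\max_{i,k}|\hat\eta_{ki}|\le T-1/2$ with high probability.

On this event $|r_i|\le1$, so by (A.4) all deleted fits lie in $[-T,T]^n$. All the fits then solve the ordinary likelihood equations, whose solutions are unique. □

PROOF OF LEMMA 3. It suffices to prove the first assertion together with the uniform bound

$$R(w)\le CL(w)+O_p(\zeta_n+D_n).\tag{A.11}$$

*Case 1: $p<\kappa$.* Since $\xi_k=\hat\eta_k-E\hat\eta_k\in V_k$, every unit vector $v$ satisfies

$$v^\top\xi(w)\le\sum_k\|H_kv\|\,\|\xi_k\|\le\Big(\kappa\sum_k\|\xi_k\|^2\Big)^{1/2}.$$

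By Lemma 1(iii), $E\sup_w\|\xi(w)\|^2\le C\kappa Mp=CD_n$. Compare both $\sqrt L$ and $\sqrt R$ with the square root of the loss of $E\hat\eta(w)$. The Lipschitz property gives $\sup_w|\sqrt L-\sqrt R|=O_p(\sqrt{D_n})$, and both assertions follow.

*Case 2: $p\ge\kappa=M$ under* (C2). Write $2\{L(w)-R(w)\}=\sum_kw_kX_k(w)$, where

$$X_k(w)=\varepsilon^\top H_kH(w)\varepsilon-\operatorname{tr}\{H_kH(w)\Sigma\}+2\{H(w)\mu-\mu\}^\top H_k\varepsilon.$$

Each $X_k$ is affine in $w$, and the fourth moment bound gives $EX_k(w)^2\le CR(w)$. By Lemma 2, $|L-R|=O_p(M^{3/2})\sqrt R$ uniformly. Since $D_n=M^3$, we conclude as in Case 1.

*Case 3: $p\ge\kappa$, with normal or binary responses.* Now $D_n=\kappa^2M$. Letting $\lambda\downarrow0$ in Lemma 1(iv) gives $\operatorname{Var}L(w)\le2C_0\kappa^2R(w)$. Evaluating $L$ at a minimizer $w^\circ$ of $R$, we obtain

$$\ell_n\le\zeta_n+O_p(\kappa\sqrt{\zeta_n}).\tag{A.12}$$

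For the reverse inequality, choose

$$\lambda=\frac{\sqrt M}{8C_0\kappa(\sqrt{\zeta_n}+\sqrt{D_n})},\qquad\vartheta=4C_0\lambda\kappa^2\le\frac12.$$

Let $\pi$ be the probability measure on $Q_n$ with density $e^{-\lambda R}/I_\lambda$. Then

$$\int R\,d\pi\le\zeta_n+M/\lambda.\tag{A.13}$$

This inequality is familiar from simulated annealing [Kalai and Vempala (2006)]. To see it, contract $Q_n$ toward $w^\circ$ and use the convexity of $R$. This shows that $\lambda^Me^{\lambda\zeta_n}I_\lambda$ is nondecreasing in $\lambda$. Differentiating its logarithm gives (A.13).

By Lemma 1(iv), the variable

$$Y=I_\lambda^{-1}\int_{Q_n}\exp\{-2\lambda L(x)+(1-\vartheta)\lambda R(x)\}\,dx$$

has mean at most 1. For any $w\in Q_n$, restrict the integral to the points $x=(w+v)/2$ with $v\in Q_n$. The Jacobian is $2^{-M}$, and convexity gives $2L(x)\le L(w)+L(v)$. Jensen's inequality under $\pi$ yields, simultaneously for all $w$,

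$$L(w)\ge(1-\vartheta)\int R\Big(\frac{w+v}2\Big)\pi(dv)-\int(L-R)\,d\pi-\frac{M\log2+\log Y}\lambda.\tag{A.14}$$

By the variance bound and (A.13), the last two terms are bounded below by $-O_p(\sqrt{D_n\zeta_n}+D_n)$. Also $\vartheta\zeta_n\le\sqrt{D_n\zeta_n}$. Since $R\ge\zeta_n$, (A.12) and (A.14) prove the first assertion.

Finally, $R(w)\le C\{R((w+v)/2)+R(v)\}$. This follows from the triangle inequality in the linear case and from (A.8) in the logistic case. Substituting it in (A.14) and using (A.13) proves (A.11). □
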